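# The Price of Feedback in the Stochastic Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of the stochastic approximation Kaczmarz algorithm for network tomography does not depend on how the measured paths are chosen. We ask how much accuracy is lost when this choice can react to past measurements, while the long run frequency of each path stays fixed. We show that such feedback turns random noise into worst case bounded noise. This yields the exact asymptotics of the worst case mean square error, for the iterates and for their averages, and the exact almost sure envelope of the error. Feedback costs a logarithmic factor in mean square, and averaging does not improve the rate. On a line network probed along paths of at most three links, the leading constant is exponential in the number of paths. Without feedback it is at most linear.

## 1 Introduction

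### 1.1 Kaczmarz algorithm with uncontrolled rows

Thoppe, Borkar and Manjunath [15] proposed a stochastic approximation Kaczmarz (SAK) algorithm that estimates mean link delays from one noisy path delay at a time. Their setting differs from that of randomized Kaczmarz methods because the user need not control which row arrives next. They prove almost sure convergence for IID rows. They also remark that controlled Markov rows are admissible if every row keeps a positive relative frequency. This raises the question studied here: *how inaccurate can uncontrolled rows make the algorithm?*

The available rates do not answer it. Laws of the iterated logarithm for stochastic approximation [8, 16] and the theory of iterate averaging [9] rely on a fixed mean field, which need not exist under feedback. Convergence under more general asynchronous schedules is treated in [17]. The rates of [12] allow adversarial measurements, but the rows are either all used at once or drawn uniformly.

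Arbitrary row orders are well understood when there is no randomness. Successive projections onto finitely many hyperplanes stay bounded [1, 7]. For a consistent system the path has uniformly bounded length [4]. Eamaz [3] recently found the sharp length bound in terms of the Gram determinant, using a duality with a reachable set, and showed that the length can be exponential in the number of rows.

### 1.2 Adaptive measurements

It is classical that one can bias an estimate by sampling until a large fluctuation occurs [10]. This idea underlies our lower bounds. For sample means and least squares, the cost of adaptive sampling has been studied in [5, 6, 13].

The Kaczmarz iteration adds a further effect. A fluctuation obtained on one row is partly retained while the next row is used, so fluctuations can be accumulated. We determine exactly how far this can go. To our knowledge, neither the worst case mean square rate nor the sharp constants were known.

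### 1.3 Summary of our work

Run the deterministic Kaczmarz algorithm from the solution, in any order, with each right hand side wrong by one standard deviation. Let $K$ be the closed convex hull of the errors so produced. For stepsizes $\eta_n\propto n^{-\gamma}$ we prove the following.

- Almost surely, the limit points of the SAK error divided by $\sqrt{(1-\gamma)\eta_n\log n}$ lie in $K$. No smaller closed convex set works for all schedules with the given frequencies.
- Suppose the row counts may deviate from their nominal values by $n^\beta$, where $\beta>\gamma$. Then the worst case mean square error is asymptotic to $(\beta-\gamma)R^2\eta_n\log n$, with $R$ read off from $K$. A similar formula holds for the averaged iterates.

The main difficulty is the sharp upper bound, because a schedule can use different rows on very different time scales. We handle it with an exit estimate proved by induction over sets of rows.

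## 2 Model and problem description

### 2.1 Basic notation

Let $A\in\mathbb R^{m\times N}$, $2\le m\le N$, have linearly independent rows $a_1,\dots,a_m$ of unit norm, regarded as column vectors. A prime denotes transposition, and $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$, let $\mathcal R_S$ be the span of $\{a_i:i\in S\}$, let $P_S$ be the orthogonal projection onto it, and put $Q_S=I-P_S$ and $Q_i=Q_{\{i\}}$. The letter $C$ denotes constants that may change from line to line.

### 2.2 The algorithm and its schedules

Let $Y_1,Y_2,\dots$ be IID copies of the vector $Y=AX+W$ of path measurements, where $X$ holds the link delays and $W$ is centred noise. They are adapted to a filtration $\{\mathcal F_k\}$, and $Y_{k+1}$ is independent of $\mathcal F_k$. We assume:

**(A1)** Each $Y(i)$ has variance $\sigma_i^2>0$ and a moment generating function that is finite near zero.

**(A2)** $\eta_k=\eta_0(k+1)^{-\gamma}$, where $0<\eta_0\le1$ and $0<\gamma<1$.

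A *schedule* is a sequence $Z_k\in[m]$ such that $Z_{k+1}$ is $\mathcal F_k$-measurable. Thus a row is chosen before its measurement is seen. The schedule is *open loop* if every $Z_k$ is $\mathcal F_0$-measurable. This covers rows generated independently of the measurements.

From a deterministic $x_0$, the SAK algorithm of [15] computes
$$x_{k+1}=x_k+\eta_k\,[Y_{k+1}(i)-\langle a_i,x_k\rangle]\,a_i,\qquad i=Z_{k+1}.$$
Its target is $x^*=x_0+A'(AA')^{-1}(\mathbb EY-Ax_0)$. With $\xi_k=Y_k-\mathbb EY$, the error $\Delta_k=x_k-x^*\in\mathcal R_{[m]}$ satisfies
$$\Delta_{k+1}=\Delta_k+\eta_k\,[\xi_{k+1}(i)-\langle a_i,\Delta_k\rangle]\,a_i,\qquad i=Z_{k+1}.\tag{1}$$
We write $\bar\Delta_n=\frac1n\sum_{k<n}\Delta_k$ for the error of the averaged algorithm. For $n\ge2$ we put $s_n=\sqrt{\eta_n\log n}$.

Fix frequencies $\lambda_i>0$ with sum one, and let $\nu_i(n)=\#\{k\le n:Z_k=i\}$. A schedule is *fair* if $\nu_i(n)/n\to\lambda_i$ a.s. for all $i$. For $0<\beta<1$, let $\mathcal Z_\beta$ be the class of schedules with
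$$|\nu_i(n)-\lambda_in|\le m+n^\beta\quad\text{for all }i,n.$$
We seek the largest error possible within these classes.

## 3 Preliminaries

### 3.1 Kaczmarz algorithm with bounded errors

Let $\Pi_{i,c}z=z+(c-\langle a_i,z\rangle)a_i$ be the projection onto the hyperplane $\langle a_i,\cdot\rangle=c$. Call a point *$S$-reachable* if it has the form
$$z=\Pi_{i_r,c_r}\cdots\Pi_{i_1,c_1}0,\qquad r\ge0,\quad i_j\in S,\quad c_j=\pm\sigma_{i_j}.\tag{2}$$
Let $K_S$ be the closed convex hull of these points. It is the smallest closed convex set that contains $0$ and is invariant under $\Pi_{i,\pm\sigma_i}$ for $i\in S$. It is symmetric and contains $\sigma_ia_i$ for $i\in S$. By convexity it is also invariant under
$$z\mapsto z+\alpha(c-\langle a_i,z\rangle)a_i,\qquad i\in S,\quad |c|\le\sigma_i,\quad 0\le\alpha\le1.\tag{3}$$

Let $h_S(p)=\sup_{z\in K_S}\langle p,z\rangle$. For the point in (2),
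$$\langle p,z\rangle=\sum_jc_j\langle a_{i_j},Q_{i_{j+1}}\cdots Q_{i_r}p\rangle .$$
So $h_S(p)$ is the supremum of the lengths of noiseless Kaczmarz paths from $p$, when steps along $a_i$ have weight $\sigma_i$. The unweighted lengths are at most $C\|p\|$ [4, Theorem 1.1], and one may take $C=\sqrt{em/\det(AA')}$ [3, Theorem 6]. Hence
$$\|z\|\le\sigma_{\max}\sqrt{em/\det(AA')}\qquad(z\in K_S).\tag{4}$$

Thus $K_S$ is the unit ball of a norm $|\cdot|_S$ on $\mathcal R_S$, with dual norm $h_S$. We omit $S$ when $S=[m]$.

**Lemma 1.** *Let $S\subseteq T\subseteq[m]$.*

*(a) Let $i\in T$, $p\in\mathcal R_T$, $q=\langle a_i,p\rangle$, $\mu\in[0,1]$ and $\tilde p=p-\mu qa_i$. Then*
$$h_T(p)\ge h_T(\tilde p)+\mu\sigma_i|q|,\qquad h_T(p)^2\ge h_T(\tilde p)^2+\mu(2-\mu)\sigma_i^2q^2 .$$

*(b) For $u\in\mathcal R_T$ we have $|u|_T\le\max(|Q_Su|_T,|P_Su|_S)$ and*
$$|Q_Su|_T=\max\{\langle p,u\rangle:\ p\in\mathcal R_T\cap\mathcal R_S^\perp,\ h_T(p)\le1\}\le|u|_T .$$

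*(c) Let $\Phi$ be a product of matrices $I-\alpha_ka_{i_k}a_{i_k}'$ with $i_k\in S$ and $\alpha_k\in[0,1]$. Then $|\Phi u|_S\le|u|_S$ on $\mathcal R_S$. If $\sum_{k:i_k=i}\alpha_k\ge1$ for each $i\in S$, then $|\Phi u|_S\le\rho|u|_S$, where $\rho<1$ depends only on $A$ and the $\sigma_i$.*

**Proof.** (a) We have $\langle p,z+\mu(c-\langle a_i,z\rangle)a_i\rangle=\langle\tilde p,z\rangle+\mu cq$. Maximize over $z\in K_T$ and $|c|\le\sigma_i$, using (3). For the second inequality, square the first and use $h_T(\tilde p)\ge\sigma_i(1-\mu)|q|$.

(b) Let $z\in K_T\cap\mathcal R_S^\perp$. The set $\{y\in\mathcal R_S:z+y\in K_T\}$ is closed and convex, contains $0$, and is invariant under $\Pi_{i,\pm\sigma_i}$ for $i\in S$. So it contains $K_S$, which gives the first claim by scaling. Cyclic products of the $Q_i$, $i\in S$, converge to $Q_S$ [14]. Hence (a) gives $h_T(Q_Sp)\le h_T(p)$, and the second claim follows by duality.

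(c) The first claim is (3) with $c=0$. For the second, apply the factors of $\Phi'$ one at a time to $p\in\mathcal R_S$, and let $\Lambda$ be the Euclidean length of the resulting path. Every point of the path is within $\Lambda$ of $p$. Counting only the steps on row $i$ therefore gives $\Lambda\ge|\langle a_i,p\rangle|-\Lambda$. Thus
$$\Lambda\ge\tfrac12\max_{i\in S}|\langle a_i,p\rangle|\ge h_S(p)/C .$$
By (a), $h_S(\Phi'p)\le h_S(p)-\sigma_{\min}\Lambda$. Duality completes the proof. $\square$

### 3.2 Forgetting and open loop schedules

For $k\ge n$, let $y^n_k$ solve (1) with the same rows and noise, but with $y_n^n=0$. Then $\Delta_k-y_k^n=\Phi\Delta_n$, with $\Phi$ as in Lemma 1(c). We also have the crude bound
$$\max(\|\Delta_k\|,\|y_k^n\|)\le\|\Delta_0\|+\sum_{j\le k}\|\xi_j\|.\tag{5}$$

Put $n_-=n-\lceil n^{\max(\beta,\gamma)}\log^3n\rceil$. Under a schedule in $\mathcal Z_\beta$, any $Cn^{\max(\beta,\gamma)}$ consecutive steps before time $n$ give every row a total stepsize of at least one. For large $n$, the interval $[n_-,n)$ contains at least $\log^2n$ disjoint stretches of this kind. By Lemma 1(c) and (5),
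$$\mathbb E\|\Delta_n-y_n^{n_-}\|^2=o(\eta_n)\quad\text{uniformly over }\mathcal Z_\beta.\tag{6}$$

Our baseline is the usual covariance calculation for normalized LMS filters.

**Lemma 2.** *Every open loop schedule in $\mathcal Z_\beta$ satisfies $\mathbb E\|\Delta_n\|^2\le(\frac12m\sigma_{\max}^2+o(1))\eta_n$.*

**Proof.** Given $\mathcal F_0$, the vector $y_k^{n_-}$ is centred and its covariance obeys
$$\Sigma_{k+1}=(I-\eta_ka_ia_i')\Sigma_k(I-\eta_ka_ia_i')+\eta_k^2\sigma_i^2a_ia_i'.$$
This recursion preserves $\Sigma_k\preceq cP_{[m]}$ for $c=\sigma_{\max}^2\eta_{n_-}/(2-\eta_{n_-})$. Take traces and use (6). $\square$

## 4 The SAK algorithm under feedback

Let $H_i=K\cap a_i^\perp$. By (3), $H_i=Q_iK$. Define
$$R=\max_i\max_{z\in H_i}\|z\|,\qquad \bar R=\max_{z_1\in H_1,\dots,z_m\in H_m}\Big\|\sum_i\lambda_iz_i\Big\| .$$
Since $m\ge2$, we have $R\ge\bar R\ge\lambda_{\min}R>0$.

**Theorem 1.** *Let $0<\beta<1$ and $b=\max(\beta-\gamma,0)$. Then*
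$$\lim_{n\to\infty}\ \sup_{\mathcal Z_\beta}\frac{\mathbb E\|\Delta_n\|^2}{\eta_n\log n}=bR^2,\qquad
\lim_{n\to\infty}\ \sup_{\mathcal Z_\beta}\frac{\mathbb E\|\bar\Delta_n\|^2}{\eta_n\log n}=\frac{b\bar R^2}{(1-\gamma/2)^2}.$$

**Theorem 2.** *Under every fair schedule, almost surely,*
$$\limsup_{n\to\infty}\frac{\langle p,\Delta_n\rangle}{\sqrt{\eta_n\log n}}\le\sqrt{1-\gamma}\;h(p)\quad\text{for all }p\in\mathbb R^N.$$
*There is a fair schedule under which, almost surely, equality holds for all $p$.*

### 4.1 An exit estimate

Fix $\theta\in(0,1)$. For nonempty $T\subseteq[m]$ and $\ell\ge1$, a *$T$-run of level $\ell$* is an adapted process, on any filtered probability space, of the form
$$u_{k+1}=u_k+[\zeta_{k+1}-\alpha_k\langle a_{i_k},u_k\rangle]\,a_{i_k},\qquad u_0\in\mathcal R_T .$$
Here $i_k\in T$ and $\alpha_k\in[0,1/\ell]$ are $\mathcal F_k$-measurable, $\alpha_k=0$ beyond some deterministic horizon, and
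$$\mathbb E[e^{2\ell q\zeta_{k+1}}\mid\mathcal F_k]\le\exp(2\ell\theta q^2\sigma_{i_k}^2\alpha_k)\qquad(|q|\le\ell).\tag{7}$$
In particular, $\zeta_{k+1}=0$ when $\alpha_k=0$. The *time spent* on a set of rows is the sum of the corresponding $\alpha_k$. The *duration* is $t=\sum_k\alpha_k$.

Three operations turn runs into runs:

- *switching off* steps, that is, multiplying $\alpha_k$ and $\zeta_{k+1}$ by an $\mathcal F_k$-measurable indicator;
- restarting at a stopping time, from the current point or from $0$;
- conditioning on an event known at the start.

Put
$$F_T(u)=\exp\big(\ell\min(|u|_T,1)^2\big).$$
Then $1\le F_T\le e^\ell$, and $F_T(u+v)\le e^{2\ell|v|_T}F_T(u)$. We write $U\lesssim V$ if $U\le e^{o(\ell)}V$ as $\ell\to\infty$, uniformly over the runs considered, with all other parameters fixed.

**Lemma 3.** *Let $S\subseteq T$ and $M<\infty$. The $T$-runs that spend time at most $M$ outside $S$ satisfy*
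$$\mathbb E\max_kF_T(u_k)\lesssim\mathbb EF_T(u_0)+\mathbb Et.\tag{8}$$
*In particular, taking $S=T$, (8) holds for all $T$-runs.*

**Proof.** Call the claim $\mathcal C(S,T)$. We use induction on $|S|$. For each nonempty $S$ we treat $T=S$ first. The case $S=\emptyset$ is contained in Steps 3 and 4 and uses no induction hypothesis.

Since $F_T\ge1$, it suffices to prove, for each fixed $\varepsilon>0$, that
$$\mathbb E\max_kF_T(u_k)\lesssim\mathbb EF_T(u_0)+e^{2\varepsilon\ell}(1+\mathbb Et).\tag{9}$$
Suppose stopping times cut a run into a fixed number of pieces, each satisfying (8), or each satisfying (9). Then the whole run satisfies the same inequality, because each piece starts where the previous one ends. We call this *concatenation*.

In Steps 2–4 we switch off the run from the first $k$ with $|u_k|_T\ge1$. This leaves $\max_kF_T(u_k)$ unchanged and does not increase $t$. Every step with $\alpha_k>0$ then starts in $K_T$.

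For $S\ne\emptyset$, put $\tau_0=0$. Let $\tau_{j+1}$ be the first index by which every row of $S$ has received time at least one since $\tau_j$, or $\infty$ if there is none. We call $[\tau_j,\tau_{j+1})$ an *epoch*.

*Step 1: for fixed $r$, (8) holds for runs switched off at $\tau_r$.* By concatenation we may take $r=1$. For $i\in S$, let $u^{(i)}$ be the run switched off once row $i$ has received time one. It spends time at most $M+2$ outside $S\setminus\{i\}$, so $\mathcal C(S\setminus\{i\},T)$ applies to it. On each sample path, the run switched off at $\tau_1$ equals one of the $u^{(i)}$. Summing over $i$ proves the step.

*Step 2: the case $T=S$.* Choose $r\ge1$ with $\rho^r\le\varepsilon$. On $\{\tau_j<\infty\}$, let $y^{(j)}$ be the run restarted from $0$ at $\tau_j$ and switched off at $\tau_{j+r+1}$.

If $\tau_{j+r}\le k<\tau_{j+r+1}$, then $u_{\tau_j}\in K_T$, and Lemma 1(c) gives $|u_k-y^{(j)}_k|_T\le\varepsilon$. Therefore
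$$\max_kF_T(u_k)\le\max_{k\le\tau_r}F_T(u_k)+e^{2\varepsilon\ell}\sum_{j\ge0}\mathbf 1\{\tau_j<\infty\}\max_kF_T(y_k^{(j)}).$$
Apply Step 1 to every term, conditioning on $\tau_j<\infty$ in the $j$-th summand. At most $1+t$ of the $\tau_j$ are finite, and the durations of the $y^{(j)}$ add up to at most $(r+1)t$. This gives (9).

*Step 3: for $S\subsetneq T$, reduction to $Q_Su$.* Put $\mu=1-\theta$. We shall choose $\delta\in(0,\mu]$ depending on $\varepsilon$ but not on $\ell$. By concatenation, we may assume that the time spent outside $S$ is at most $\delta$. We may also condition on $|u_0|_T<1$, since otherwise nothing moves.

We construct a random variable $D\ge0$ such that
$$F_T(u_k)\le F_T(Q_Su_k)+D\ \text{ for all }k,\qquad \mathbb ED\lesssim\mathbb EF_T(u_0)+e^{2\varepsilon\ell}(1+\mathbb Et).\tag{10}$$
If $S=\emptyset$, take $D=0$ and $\delta=\mu$. Otherwise, let $y$ be the $S$-run from $0$ obtained by switching off all steps outside $S$. Put
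$$g_k=\sum_{j<k,\ i_j\notin S}P_S(u_{j+1}-u_j),\qquad d_k=P_Su_k-y_k-g_k .$$
If $i_k\notin S$, then $d_{k+1}=d_k$. If $i_k=i\in S$, then
$$d_{k+1}=d_k+\alpha_k\big(-\langle a_i,g_k\rangle-\langle a_i,d_k\rangle\big)a_i .$$
Split $d_k$ into the response to $d_0=P_Su_0$ and the response to the inputs $-\langle a_i,g_k\rangle$. Lemma 1(c) bounds the first and (3) bounds the second. For $k\ge\tau_r$ we obtain
$$|P_Su_k-y_k|_S\le C\rho^r+C\max_j\|g_j\|.\tag{11}$$

Let $G$ be the event that $|\sum_{j<k,\,i_j=i}\zeta_{j+1}|\le\kappa$ for all $k$ and all $i\notin S$. On $G$ we have $\|g_j\|\le m\kappa+C\delta$. Choose $r$ large, and $\kappa$ and $\delta\le\kappa^2/(2\sigma_{\max}^2)$ small, so that the right side of (11) is at most $\varepsilon$ on $G$. The maximal inequality for the exponential supermartingales given by (7), with $q=\pm1/\kappa$, yields
$$\Pr(G^c)\le2m\exp(-2\ell+2\ell\sigma_{\max}^2\delta/\kappa^2)\le2me^{-\ell}.$$
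Now take
$$D=\max_{k\le\tau_r}F_T(u_k)+e^{2\varepsilon\ell}\max_kF_S(y_k)+e^\ell\,\mathbf 1_{G^c}.$$
The first part of (10) follows from Lemma 1(b). The second follows from Step 1 and $\mathcal C(S,S)$.

*Step 4: control of $Q_Su$.* Let $\mathcal P$ be a $1/\ell$-net, in the norm $h_T$, of $\{p\in\mathcal R_T\cap\mathcal R_S^\perp:h_T(p)\le1\}$. It can be chosen with $J\le(3\ell)^m$ points. In the manner of the method of mixtures [11], put
$$\psi_p(u)=\exp\big(2\ell\langle p,u\rangle-\ell h_T(p)^2\big),\qquad V=\sum_{p\in\mathcal P}\psi_p .$$
We use two facts:
$$\psi_p(u)\le F_T(u)\quad(u\in K_T,\ p\in\mathcal R_T),\qquad F_T(Q_Su)\le e^4V(u)\quad(u\in\mathcal R_T).\tag{12}$$
The first follows from $\langle p,u\rangle\le h_T(p)|u|_T$. For the second, multiply the maximizer in Lemma 1(b) by $\min(|Q_Su|_T,1)$ and take a nearest net point $p$. If $|Q_Su|_T\le1$, this rounding changes the exponent by at most $4$. If $|Q_Su|_T>1$, then $\langle p,u\rangle\ge1-1/\ell$, so $\psi_p(u)\ge e^{\ell-2}$.

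Steps on rows of $S$ leave $V$ unchanged. Consider a step with $i_k=i\notin S$ and $\alpha_k>0$. For $p\in\mathcal P$, put $q=\langle a_i,p\rangle$, so that $|q|\le1/\sigma_i$, and put
$$\chi=2\ell\big(\theta\sigma_i^2q^2-q\langle a_i,u_k\rangle\big).$$
By (7), $\mathbb E[\psi_p(u_{k+1})\mid\mathcal F_k]\le\psi_p(u_k)e^{\alpha_k\chi}$. On the other hand, (12), Lemma 1(a) and $1-\mu/2\ge\theta$ give
$$F_T(u_k)\ge\psi_{p-\mu qa_i}(u_k)\ge\psi_p(u_k)e^{\mu\chi}.$$
Let $\omega_k=\alpha_k\mathbf 1\{i_k\notin S\}/\mu$, so that $\sum_k\omega_k\le1$. The last two bounds and the arithmetic–geometric mean inequality give
$$\mathbb E[\psi_p(u_{k+1})\mid\mathcal F_k]\le\psi_p(u_k)^{1-\omega_k}F_T(u_k)^{\omega_k}\le J^{\omega_k}\Big(\psi_p(u_k)+\frac{\omega_kF_T(u_k)}{J}\Big).$$

Put $D_k=\max(F_T(u_k)-F_T(Q_Su_k),0)$. This is adapted and at most $D$. Sum over $p$ and use (12). With $J_1=J\exp(e^4)$, every step satisfies
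$$\mathbb E[V(u_{k+1})\mid\mathcal F_k]\le J_1^{\omega_k}\big(V(u_k)+\omega_kD_k\big).$$
Hence $J_1^{-\sum_{j<k}\omega_j}V(u_k)-\sum_{j<k}\omega_jD_j$ is a supermartingale. For every bounded stopping time $\tau$, it follows that
$$\mathbb EF_T(Q_Su_\tau)\le B:=e^4J_1\big(J\,\mathbb EF_T(u_0)+\mathbb ED\big).$$
Thus $\Pr(\max_kF_T(Q_Su_k)\ge x)\le B/x$. Integrating over $1\le x\le e^\ell$ gives $\mathbb E\max_kF_T(Q_Su_k)\le1+\ell B$. Since $\ell JJ_1=e^{o(\ell)}$, this and (10) prove (9). $\square$

**Lemma 4.** *Fix $c>0$. As $n\to\infty$, uniformly over all schedules and all $n'\ge n$,*
$$\Pr\Big(\max_{n\le k\le n'}|y_k^n|\ge\sqrt c\,s_n\Big)\le\big(1+(n'-n)\eta_n\big)\,n^{-c+o(1)} .$$

**Proof.** Take $\ell=\theta^2c\log n$ and $u_k=y^n_k/(\sqrt c\,s_n)$. For $n\le k<n'$, the steps are $\alpha_k=\eta_k$ and the noise is $\zeta_{k+1}=\eta_k\xi_{k+1}(Z_{k+1})/(\sqrt c\,s_n)$.

By (A1), $\log\mathbb Ee^{x\xi_1(i)}\le x^2\sigma_i^2/(2\theta)$ for small $x$. Apply this with $x=2\ell q\eta_k/(\sqrt c\,s_n)$, which tends to zero uniformly for $|q|\le\ell$. Since $\eta_k\le\eta_n$, this gives (7).

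Lemma 3 and Markov's inequality bound the probability by $(1+(n'-n)\eta_n)e^{-\ell+o(\ell)}$. Finally, $\theta<1$ is arbitrary. $\square$

### 4.2 Upper bounds

**Proof of the upper bound in Theorem 2.** Fix $\varepsilon>0$. Put $n_j=\lfloor(1+\varepsilon)^j\rfloor$ and $c=1-\gamma+\varepsilon$. By Lemma 4 and the Borel–Cantelli lemma, a.s. $|y_k^{n_j}|\le\sqrt c\,s_{n_j}$ for all large $j$ and all $k\in[n_j,n_{j+2}]$.

Split $[n_j,n_{j+1})$ into any fixed number of nearly equal parts. By fairness, for large $j$ each part gives every row a total stepsize of at least one. Lemma 1(c) therefore gives, a.s.,
$$|\Delta_k|\le\sqrt c\,s_{n_j}+o(1)\,|\Delta_{n_j}|\qquad(n_{j+1}\le k\le n_{j+2}).$$
Taking $k=n_{j+1}$ shows that $|\Delta_{n_j}|/s_{n_j}$ is bounded. Hence $\limsup_k|\Delta_k|/s_k\le\sqrt c\,(1+\varepsilon)^\gamma$. Let $\varepsilon\downarrow0$ and use $\langle p,\Delta_k\rangle\le h(p)|\Delta_k|$. $\square$

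**Proof of the upper bounds in Theorem 1.** All estimates here are uniform over $\mathcal Z_\beta$. Put $v_n=\Delta_n/s_n$.

Since $(n-n_-)\eta_{n_-}=n^{b+o(1)}$, Lemma 4 gives $\Pr(|y_n^{n_-}|^2\ge cs_{n_-}^2)\le n^{b-c+o(1)}$. This tends to zero for each $c>b$. By (5), $\mathbb E|y_n^{n_-}|^4=O(n^4)$. So by Cauchy–Schwarz, the event with $c=10$ contributes $o(s_n^2)$ to the second moment. Together with (6), these facts give
$$\mathbb E\,\mathrm{dist}(v_n,\sqrt b\,K)^2\to0.\tag{13}$$

Let $r_k=\langle a_{Z_{k+1}},\Delta_k\rangle$ be the residual of the row about to be used. From (1),
$$\mathbb E\|\Delta_{k+1}\|^2\le\mathbb E\|\Delta_k\|^2-\eta_k\mathbb Er_k^2+\eta_k^2\sigma_{\max}^2.\tag{14}$$
Since $Q_iK=H_i$,
$$\mathrm{dist}(v_k,\sqrt b\,H_{Z_{k+1}})\le\mathrm{dist}(v_k,\sqrt b\,K)+|r_k|/s_k.\tag{15}$$

*The last iterate.* Consider the $\lceil\sqrt{\log n}/\eta_n\rceil$ indices preceding $n$. Over them, $s_k\sim s_n$, $\sum\eta_k\to\infty$ and $\sum\eta_k^2=o(s_n^2)$. Summing (14) and using (13), we find one such index $k$ with $\mathbb Er_k^2=o(s_n^2)$. For this $k$, (13) and (15) give $\mathbb E\|v_k\|^2\le bR^2+o(1)$. By (14), $\mathbb E\|\Delta_n\|^2\le\mathbb E\|\Delta_k\|^2+o(s_n^2)$, as required.

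*The average.* For fixed $\varepsilon>0$, summing (14) gives
$$\sum_{\varepsilon n\le k<n}\mathbb Er_k^2=O(\log n+n\eta_n)=o(ns_n^2).$$
By (13), the indices $k<\varepsilon n$ contribute at most $(C\varepsilon^{1-\gamma/2}+o(1))s_n$ to $\frac1n\sum_{k<n}\|r_k\|_{L^2}$. So this average is $o(s_n)$.

By (13) and (15), there are random points $z_k\in H_{Z_{k+1}}$ such that $\bar\Delta_n$ differs from $\frac{\sqrt b}n\sum_{2\le k<n}s_kz_k$ by $o(s_n)$ in $L^2$. Summation by parts gives
$$\frac1n\sum_{2\le k<n}s_k\mathbf 1\{Z_{k+1}=i\}\sim\frac{\lambda_is_n}{1-\gamma/2}.$$
The bound now follows from the convexity of each $H_i$. $\square$

### 4.3 Lower bounds

**Lemma 5.** *Let $\gamma<\beta\le1$ and $b=\beta-\gamma$. Let $w_n=n^{\beta+o(1)}$ with $w_n=o(n)$. Fix a reachable point $z$ and $\varepsilon>0$. There is a rule for choosing rows from time $n$ on that stops at a time $\tau\le n+Cw_n/\log n$ and satisfies*
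$$\Pr\big(\|\Delta_\tau/s_n-\sqrt b\,z\|>\varepsilon\big)\to0,$$
*uniformly over the schedule used before time $n$.*

**Proof.** Write $z$ as in (2). Put $\varepsilon_1=\varepsilon/(2r+1)$ and $L=\lceil\log^3n/\eta_n\rceil$. By (5), the event $G=\{\max_{k\le2n}\|\Delta_k\|\le n^2\}$ has probability $1-o(1)$.

First use the rows cyclically for $L$ steps. By Lemmas 1(c) and 4, the error then has norm at most $\varepsilon_1s_n$ with probability $1-o(1)$.

A *trial* on row $i$ consists of $L$ consecutive uses of that row. It leaves $Q_i\Delta$ unchanged and replaces $\langle a_i,\Delta\rangle$ by
$$\pi\langle a_i,\Delta\rangle+\Theta,\qquad \Theta=\sum_kf_k\,\xi_{k+1}(i).\tag{16}$$
Here $\pi=\prod_k(1-\eta_k)$ and $f_k=\eta_k\prod_{j>k}(1-\eta_j)$, with all indices ranging over the trial.

For trials inside $[n,n+w_n]$ we have $\pi\le\exp(-\frac12\log^3n)$, so the first term of (16) is $o(s_n)$ on $G$. Also $f_k\le\eta_n$. The telescoping identity $\sum_kf_k^2(2-\eta_k)/\eta_k=1-\pi^2$ gives $\sum_kf_k^2\sim\eta_n/2$. By (A1), for every real $x$,
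$$\frac1{\log n}\log\mathbb E\exp\Big(\frac{x\,\Theta\log n}{s_n}\Big)\to\frac{x^2\sigma_i^2}4,$$
uniformly in the position of the trial. The Gärtner–Ellis theorem [2, Theorem 2.3.6] then gives, for each open interval $O$,
$$\Pr(\Theta/s_n\in O)\ge n^{-\inf_{x\in O}x^2/\sigma_i^2-o(1)}.$$
For $c=\pm\sigma_i$, the infimum over the interval of radius $\varepsilon_1$ about $\sqrt b\,c$ is strictly below $b$. So there is $\kappa>0$ such that, given the past, each trial has $|\Theta/s_n-\sqrt b\,c|<\varepsilon_1$ with probability at least $n^{-b+\kappa}$.

For $j=1,\dots,r$ in turn, repeat trials on row $i_j$ until one ends with
$$|\langle a_{i_j},\Delta\rangle/s_n-\sqrt b\,c_j|<2\varepsilon_1 .$$
Give up after $\lfloor w_n/(L\log n)\rfloor=n^{b+o(1)}$ trials. The probability that $G$ holds and we give up at some stage is at most $r(1-n^{-b+\kappa})^{n^{b+o(1)}}$, which tends to zero.

A successful stage applies $\Pi_{i_j,\sqrt b\,c_j}$ to $\Delta/s_n$, up to an error of $2\varepsilon_1$. These maps are nonexpansive, so the final error is at most $(2r+1)\varepsilon_1=\varepsilon$. $\square$

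We call this rule *steering to $z$*. Suppose that after steering we use only row $i$. Then $Q_i\Delta$ stays fixed, and $\mathbb E\Theta^2=O(\eta_n)$ in (16). Hence
$$\Pr\big(\|\Delta_k/s_k-\sqrt b\,Q_iz\|>2\varepsilon\big)\to0,\tag{17}$$
uniformly for $n+Cw_n/\log n+L\le k\le n+w_n$, as long as row $i$ is kept.

To meet the frequency constraints, take as *reference* the deterministic schedule that always picks a row with the largest deficit $\lambda_in-\nu_i(n)$. The deficits sum to zero and stay above $-1$, so their absolute values are below $m$. We only reorder this schedule inside disjoint blocks $[n,n+w_n)$. In each block, row $i$ then has a quota of $\lambda_iw_n+O(1)$ uses. Any such reordering lies in $\mathcal Z_\beta$ if $w_n=\lfloor n^\beta\rfloor$, and is fair if $w_n=o(n)$.

**Proof of the lower bounds in Theorem 1.** We may assume $\beta>\gamma$. Take $w_n=\lfloor n^\beta\rfloor$, and fix reachable points $z_1,\dots,z_m$ and $\varepsilon\in(0,1/4)$.

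A late block of length $w$ is organized in $m$ phases. Phase $i$ lasts $\lfloor(1-\varepsilon)\lambda_iw\rfloor$ steps. It steers to $z_i$ and then uses only row $i$. Steering takes $o(w)$ steps, so no quota is exceeded. The remaining steps of the block fill the quotas.

For the last iterate, fix $i$ and place a single block so that time $n$ falls in the middle third of phase $i$. By (17), and since $\varepsilon$ is arbitrary,
$$\liminf_n\ \sup_{\mathcal Z_\beta}\ \mathbb E\|\Delta_n\|^2/s_n^2\ge b\|Q_iz_i\|^2 .$$

For the average, use consecutive blocks from some point on. By (13) and (17), $\|v_k-\sqrt b\,Q_iz_i\|_{L^2}\le2\varepsilon+o(1)$ for all but $o(w)$ indices of phase $i$. At the other indices, which form a fraction $\varepsilon+o(1)$ of each block, $\|v_k\|_{L^2}$ is bounded by (13). Since $\frac1n\sum_{2\le k<n}s_k\sim s_n/(1-\gamma/2)$,
$$\Big\|\frac{\bar\Delta_n}{s_n}-\frac{\sqrt b}{1-\gamma/2}\sum_i\lambda_iQ_iz_i\Big\|_{L^2}\le C\varepsilon+o(1).$$

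Finally, $H_i$ is the closed convex hull of the points $Q_iz$ with $z$ reachable. So the suprema of $\max_i\|Q_iz_i\|$ and $\|\sum_i\lambda_iQ_iz_i\|$ over reachable points are $R$ and $\bar R$. $\square$

**Proof of attainment in Theorem 2.** Take $w_n=\lceil n/\log n\rceil$, so that $b=1-\gamma$ in Lemma 5. List the countably many reachable points so that each occurs infinitely often.

Assign to the $j$-th entry a block of its own. Choose it so late that steering to the entry fits within the quotas and achieves accuracy $1/j$ with probability at least $1-2^{-j}$. Fill the quotas afterwards, and follow the reference outside these blocks.

The schedule is fair. By the Borel–Cantelli lemma, almost surely $\sqrt{1-\gamma}\,z$ is a limit point of $\Delta_n/s_n$ for every reachable $z$. Maximizing $\langle p,z\rangle$ over $z$ completes the proof. $\square$

## 5 Extensions

1. The schedules above need not know $\mathbb EY$. They use it only to evaluate $\langle a_i,\Delta_k\rangle=\langle a_i,x_k\rangle-\mathbb EY(i)$ to within $o(s_n)$. Under a fair schedule the successive readings of row $i$ are IID. Their sample mean is therefore a.s. accurate to $O(\sqrt{\log\log n/n})=o(s_n)$, and can replace $\mathbb EY(i)$.

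2. For the same reason, averaging each row separately and then solving the system has a.s. error $O(\sqrt{\log\log n/n})$ under every fair schedule. The slow rate of the averaged iterates in Theorem 1 is thus caused by the recursion, and not by a lack of information in the data.

3. The proofs use only (A1), (A2) and full row rank. They therefore cover the higher moment systems $Y^q=A^q\tilde X^q$ of [15] whenever these conditions hold. For example, (A1) holds if the delays are bounded and no $Y(i)^q$ is constant.

4. We have not treated $\gamma=1$ or heavy tailed measurements. For $\beta\le\gamma$, Theorem 1 gives only $o(\eta_n\log n)$. All limits are for fixed $A$, and on a large network the asymptotic regime may begin very late.

## 6 Examples

**Two paths.** Let $\sigma_1=\sigma_2=\sigma$ and $\langle a_1,a_2\rangle=\cos\phi$, where $0<\phi\le\pi/2$. Then
$$R=\sigma\cot(\phi/2).$$
Indeed, $r=\sigma\cot(\phi/2)$ satisfies $r\cos\phi+\sigma\sin\phi=r$. So the set $\{z\in\mathcal R_{[2]}:\|Q_1z\|,\|Q_2z\|\le r\}$ is invariant under the four projections and contains $K$. Conversely, alternating $\Pi_{1,\sigma}$ and $\Pi_{2,-\sigma}$ converges to a point with $\|Q_1z\|=r$.

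For $\beta>\gamma$, the worst case mean square error is therefore asymptotic to $(\beta-\gamma)\sigma^2\cot^2(\phi/2)\,\eta_n\log n$. The open loop bound is $(1+o(1))\sigma^2\eta_n$ for every $\phi$.

**A line network.** Let $B$ be a lower triangular $m\times m$ path–link matrix with entries in $\{0,1\}$ and unit diagonal. Suppose each path measurement has variance one, and obtain $A$ by normalizing the rows $B_j$. Then $\Pi_{j,\pm\sigma_j}$ projects onto $\langle B_j,\cdot\rangle=\pm1$.

**Lemma 6.** *Define $c_j=1+\sum_{i<j}B_{ji}c_i$. Then $\prod_j[-c_j,c_j]\subseteq K$ and $R\ge c_m$.*

**Proof.** Let $\mathbf e_j$ be the coordinate vectors. Suppose that $K_{[j-1]}$ contains the box in the first $j-1$ coordinates, and let $t=h_{[j]}(\mathbf e_j)$. By Lemma 1(b), $\pm t\mathbf e_j+K_{[j-1]}\subseteq K_{[j]}$. In particular, $z=t\mathbf e_j-\sum_{i<j}c_i\mathbf e_i$ lies in $K_{[j]}$.

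If $\langle B_j,z\rangle<1$, then $\Pi_{j,\sigma_j}z\in K_{[j]}$ would have $j$-th coordinate above $t$, which is impossible. Hence $t\ge c_j$, and the induction continues. Finally, $c_m\mathbf e_m\in H_1$. $\square$

Let path $j$ consist of links $\max(1,j-2),\dots,j$ of a line. Then $c_j=1+c_{j-1}+c_{j-2}$ with $c_0=c_{-1}=0$. So $c_j=\mathrm{Fib}_{j+2}-1$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$ start the Fibonacci sequence. Since $\sigma_{\max}=1$ and $\det(AA')\ge3^{-m}$, Lemma 6 and (4) give
$$(\mathrm{Fib}_{m+2}-1)^2\le R^2\le e\,m\,3^m .$$
The open loop constant in Lemma 2 is $m/2$. For twenty links that constant is $10$, whereas $R^2>3\times10^8$. For the nested paths $1,\dots,j$ used by traceroute, Lemma 6 gives $R^2\ge4^{m-1}$.
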